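# Shrinking Confidence Intervals in Difference-in-Differences with Unknown Spatial Correlation and Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the average treatment effect in Difference-in-Differences (DID) when the panel is short and each treated unit may have its own effect. Errors follow a Gaussian copula whose correlation matrix is unknown, apart from a positive lower bound on its eigenvalues. Existing confidence intervals guard against the worst-case correlation, so they do not shrink as treated units are added. Among continuous error distributions with finite variance and unbounded support, we show that this is unavoidable if and only if the errors are normal. In every other case, the area between the distribution functions of the treated and control residuals yields a standard error whose critical value is bounded in the number of treated units. Under mild regularity and nonnegative correlations, the expected length is at most of the order of the true standard deviation of the DID estimator plus the variance of the effects across units. We give a matching lower bound under independent errors. Valid intervals can also shrink under normal random effects of unknown variance.

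## 1 Introduction

Standard errors for DID usually rely on some knowledge of how errors are correlated across units. The researcher may know independent clusters (Bertrand et al., 2004), observe a distance metric (Conley, 1999), or have a long time series (Vogelsang, 2012). Often none of these is available, and ignoring the correlation can cause severe over-rejection (Ferman, 2023).

Alvarez and Ferman (2020) (henceforth AF) address this case. Following Conley and Taber (2011) and Ferman and Pinto (2019), they learn the marginal distribution of the errors from the controls. They then propose four methods, each of which protects against a worst-case dependence among the $N_1$ treated units. This protection is costly. Even if the errors happen to be independent, the intervals do not shrink, so their length relative to an interval based on the true variance grows like $\sqrt{N_1}$.

We ask whether this cost can be avoided when (i) there may be only two periods, (ii) there is no distance metric, and (iii) the unit-level effects are unrestricted. A negative answer would be natural. We observe one number per treated unit, each with its own unknown mean, and the correlation matrix is also unknown. Indeed, Kojevnikov and Song (2023) prove an impossibility result for a single large cluster even with a common mean. Song (2016) and Leung (2022) obtain shrinking intervals without knowing the dependence structure, but they assume a convergence rate for the estimator, which excludes strong correlation.

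We answer the question for Gaussian copulas with an idiosyncratic component. Gaussian copulas are the family that AF use to assess their assumptions. With normal errors, a worst-case interval of AF is exactly optimal, even when the errors are independent and the effects are constant. With non-normal errors, common shocks change the *shape* of the treated residuals by an amount at least comparable to their effect on the DID estimator. No configuration of treatment effects can reliably conceal this change. The resulting interval is valid for all admissible correlation matrices and all effects, and its length adapts to the actual correlation.

Several ingredients have precedents. Dehling and Taqqu (1989), Efron (2007), and Delattre and Roquain (2016) describe how correlation deforms an empirical distribution. Beran and Ghosh (1991) observe that, for normal data with long memory, estimating the mean removes the leading deformation. Identification through non-normality goes back to Reiersøl (1950). Luo and Gao (2024) and Wang et al. (2026) study intervals that adapt to unknown contamination under independence. Our first main tool is a small-ball inequality for smoothed Gaussian functionals. It is related to those of Carbery and Wright (2001) and Nazarov et al. (2003), and its proof uses a rotation argument as in Kane (2011). Our second is a rigidity result showing that a strong common factor can go unnoticed only under normality.

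Overall, our results determine when unknown spatial correlation must prevent precise inference in this model. They concern rates. Our bound on the critical value comes from compactness arguments, and we make no claim of gains for small $N_1$.

## 2 Setting

We observe $Y_{st}=\theta_s+\gamma_t+\alpha_{st}d_{st}+\eta_{st}$, where $d_{st}$ indicates treatment. Units $s=1,\dots,N_1$ start treatment at a common date, and there are $N_0$ controls. Let $W_s$ be the post-minus-pre difference in the average of $\eta_{st}$, and let $\alpha_s$ be the average post-treatment effect for unit $s$. As in AF, assignment and effects are fixed.

Given positive weights $w_s$ that sum to one, the target is $\alpha=\sum_s w_s\alpha_s$. Unless stated otherwise, sums run over treated units. Write $\|w\|=(\sum_s w_s^2)^{1/2}$, which is $N_1^{-1/2}$ for equal weights.

**Assumption 2.1.** (i) Every $W_s$ has the same continuous distribution $F$, with mean zero, finite variance and unbounded support. (ii) As $N_0\to\infty$, the empirical distribution function of the control errors converges to $F$ pointwise in probability.

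Let $g=F^{-1}\circ\Phi$, where $\Phi$ is the standard normal distribution function. Let $\mathcal R_\nu$ be the set of correlation matrices whose eigenvalues are all at least $\nu$.

**Assumption 2.2.** For the treated units, $W_s=g(G_s)$, where $G\sim N(0,R)$ and $R=(\rho_{ss'})\in\mathcal R_\nu$ for a given $\nu\in(0,1)$.

Thus a share $\nu$ of each latent shock is idiosyncratic. The remainder may contain any number of strong or weak factors, clusters or spatial components, with correlations of either sign. For rates of convergence we also use the following condition.

**Assumption 2.3.** $F$ has a finite third absolute moment and an absolutely continuous density $f$ with $\mathcal J=\int (f')^2/f<\infty$.

The DID contrast between treated unit $s$ and the controls is $X_s=\alpha_s+W_s-\bar W_0$, where $\bar W_0$ is the average control error. The DID estimator is $\hat\alpha=\sum_s w_sX_s$. As $N_0\to\infty$, $\bar W_0$ vanishes and $F$ is revealed. Except in Section 4.3, we therefore work with
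$$X_s=\alpha_s+W_s,\qquad s=1,\dots,N_1,$$
with $F$ known and its variance normalized to one.

A *configuration* consists of $N_1$, $w$, a matrix $R\in\mathcal R_\nu$, and a vector $(\alpha_s)\in\mathbb R^{N_1}$. An interval based on $(X_s)$ is *valid* if it covers $\alpha$ with probability at least $1-\tau$ in every configuration. We describe lengths using two quantities that the researcher does not know:
$$\bar\rho=\sum_{s,s'}w_sw_{s'}|\rho_{ss'}|,\qquad \Delta^2=\sum_s w_s(\alpha_s-\alpha)^2 .$$

**Remark 2.1.** If the effects are random and independent of the errors, a valid interval covers their realized average, as can be seen by conditioning on them.

## 3 Inference with normal errors

Take equal weights and $F=\Phi$. The variance of $\hat\alpha$ is at most $\sigma_\nu^2=1-\nu+\nu/N_1$, so $\hat\alpha\pm z\sigma_\nu$ is valid, where $z=\Phi^{-1}(1-\tau/2)$. This is Method 4 of AF with equal cell sizes, when $\nu$ is the share of the variance due to individual-level noise. For $\nu=0$ it is their Method 3. It cannot be improved, even in the most favorable case.

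**Proposition 3.1.** *Let $F=\Phi$, $\nu\in[0,1)$ and $\omega\ge0$. Let $\mathbb E_\mu$ denote expectation when the errors are independent and the effects are iid $N(\mu,\omega)$, independently of the errors. For every $N_1$, every valid interval $I$ satisfies $\sup_\mu\mathbb E_\mu|I|\ge 2z\sigma_\nu$.*

*Proof.* Let $U_0,U,\zeta_s,\varepsilon_s$ be independent standard normals. For $M>0$, set
$$\alpha_s=MU_0+\sqrt{1-\nu+\omega}\,\zeta_s,\qquad W_s=\sqrt{1-\nu}\,U+\sqrt\nu\,\varepsilon_s .$$
Conditionally on the effects this is a configuration, so $\mathbb P(\alpha\in I)\ge1-\tau$. Given the data, $\alpha$ is normal with variance $\sigma_M^2=\sigma_\nu^2-\sigma_\nu^4/\mathbb V(\hat\alpha)$. By Jensen's inequality,
$$1-\tau\le \mathbb E\big[2\Phi(|I|/2\sigma_M)-1\big]\le 2\Phi(\mathbb E|I|/2\sigma_M)-1 .$$
Conditionally on $\mu=MU_0+\sqrt{1-\nu}\,U$, the $X_s$ are iid $N(\mu,1+\omega)$. Hence $\sup_\mu\mathbb E_\mu|I|\ge\mathbb E|I|\ge2z\sigma_M$. Let $M\to\infty$. ∎

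## 4 Inference with non-normal errors

### 4.1 A standard error based on the shape of the residuals

For intuition, suppose all latent correlations equal a small $\rho$, with common factor $U$. To first order, the factor changes the distribution function of the treated errors by $-\sqrt\rho\,U\,\Phi'(\Phi^{-1}(F(x)))$. A small treatment effect changes it by a multiple of $F'(x)$. These two functions are proportional only when $F$ is normal. Otherwise, the factor leaves a trace in the residuals.

Write $d(P,Q)=\int|P(x)-Q(x)|\,dx$ for the area between two distribution functions, which is their Wasserstein distance. Let $\hat F_1$ put mass $w_s$ on the residual $e_s=X_s-\hat\alpha$, and let $\mu_F=\int|x|\,dF$. Define
$$D=d(\hat F_1,F),\qquad S=D+\mu_F\|w\| .$$
Let $c(F,w,\tau)$ be the smallest $c\ge 0$ such that
$$\mathbb P(|\hat\alpha-\alpha|>cS)\le\tau\quad\text{for all }R\in\mathcal R_\nu\text{ and all }(\alpha_s)\in\mathbb R^{N_1}.$$
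By Markov's inequality, $c(F,w,\tau)\le1/(\tau\|w\|)$. The interval
$$I_S=\hat\alpha\pm c(F,w,\tau)\,S$$
is valid by construction. The question is whether the critical value must grow with the number of treated units.

**Theorem 4.1.** *Suppose Assumptions 2.1(i) and 2.2 hold, and let $\tau\in(0,1)$. Then*
$$\sup_{N_1,\,w}\,c(F,w,\tau)<\infty\quad\Longleftrightarrow\quad F\text{ is not normal.}$$

*Proof.* See Appendix A.1. ∎

**Proposition 4.1.** *If Assumption 2.3 also holds, then $\mathbb ES\le C(\sqrt{\bar\rho}+\Delta^2)$ in every configuration. If all $\rho_{ss'}\ge0$, then also $\sqrt{\bar\rho}\le C\,\mathrm{sd}(\hat\alpha)$. Here $C$ depends only on $F$.*

*Proof.* See Appendix A.2. ∎

Combining these two results gives the following.

**Corollary 4.1.** *Suppose Assumptions 2.1(i), 2.2 and 2.3 hold and $F$ is not normal. Then $I_S$ is valid, and in every configuration*
$$\mathbb E|I_S|\le C\big(\sqrt{\bar\rho}+\Delta^2\big).$$
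*With nonnegative correlations, $\mathbb E|I_S|\le C(\mathrm{sd}(\hat\alpha)+\Delta^2)$. The constant depends only on $(F,\nu,\tau)$.*

With nonnegative correlations and $\Delta^2=O(\mathrm{sd}(\hat\alpha))$, not knowing the correlation therefore costs only a constant factor. With equal weights and bounded absolute row sums of $R$, the length is of order $N_1^{-1/2}$ whenever $\Delta=O(N_1^{-1/4})$. Coverage requires none of these conditions.

### 4.2 Case with random effects

The interval $I_S$ is short when the effects are close to each other. Shrinkage is also possible with a fixed amount of heterogeneity, if the effects happen to follow the usual normal random effects model. Coverage still does not rely on that model.

**Theorem 4.2.** *Suppose Assumptions 2.1(i) and 2.2 hold. Then $F$ is not normal if and only if there is a valid interval $I$ with the following property. For every $\omega\ge0$, if the effects are iid $N(\mu,\omega)$ and independent of the errors, then $\mathbb E|I|\to0$ as $\bar\rho\to0$, uniformly in $\mu$.*

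*Proof.* See Appendix A.3. ∎

The interval does not depend on $\omega$. It is built from the distances
$$D_\Omega=\min_{0\le\omega\le\Omega}d\big(\hat F_1,\,F*N(0,\omega)\big),$$
where $*$ denotes convolution. Note that $D_0=D$.

### 4.3 Estimating the distribution from the controls

The definition of $c(F,w,\tau)$ applies to any nondegenerate distribution with mean zero. This gives a feasible version of $I_S$. Fix any $\epsilon>0$.

> **Algorithm S**
> 1. Compute $\hat\alpha$, the distribution $\hat F_1$ of the treated residuals, and the empirical distribution $\hat F$ of the control residuals $W_s-\bar W_0$.
> 2. Compute $\hat S=d(\hat F_1,\hat F)+\mu_{\hat F}\|w\|$.
> 3. Compute $\hat c=c(\hat F,w,\tau)$, a worst-case quantile over $R$ and $(\alpha_s)$.
> 4. Report $\hat\alpha\pm(\hat c+\epsilon)\hat S$.

**Proposition 4.2.** *Suppose Assumptions 2.1 and 2.2 hold and $N_0\to\infty$.*

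*(i) For fixed $N_1$ and $w$, Algorithm S has limiting coverage at least $1-\tau$, whether or not $F$ is normal. Moreover, $\hat S=S+o_{\mathbb P}(1)$ and $\hat c\le c(F,w,\tau/2)+o_{\mathbb P}(1)$.*

*(ii) Let $F$ be non-normal. Along any sequence of configurations with $d(\hat F,F)+|\bar W_0|=O_{\mathbb P}(\|w\|)$, we have $(\hat\alpha-\alpha)/\hat S=O_{\mathbb P}(1)$.*

*Proof.* See Appendix A.4. ∎

We do not provide an efficient way to compute Step 3. By part (ii), any slowly diverging multiplier may replace $\hat c$ asymptotically, and this does not require knowing $\nu$.

**Remark 4.1 (Heteroskedasticity).** Suppose the errors are $h_sg(G_s)$, with known $h_s$ bounded away from zero and infinity, and let $\alpha$ be the unweighted average effect. To test $\alpha=\alpha_0$, apply $I_S$ to $(X_s-\alpha_0)/h_s$ with $w_s\propto h_s$, and reject if it excludes zero. The transformed target is proportional to $\alpha-\alpha_0$, so the test has level $\tau$. The transformed effects have variance $O(\Delta^2+(\alpha-\alpha_0)^2)$. Under the conditions of Corollary 4.1, power therefore tends to one against all alternatives with $\sqrt{\bar\rho}+\Delta^2\ll|\alpha-\alpha_0|\ll1$.

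## 5 Limits to shorter intervals

### 5.1 A matching lower bound

**Proposition 5.1.** *Suppose Assumptions 2.1(i), 2.2 and 2.3 hold, weights are equal, and $\tau<1/2$. There is $c_0>0$, depending only on $(F,\nu,\tau)$, such that for all $N_1$ and $\Delta_0\in[0,1]$, every valid interval satisfies*
$$\sup_{(\alpha_s):\,\Delta\le\Delta_0}\mathbb E|I|\ \ge\ c_0\big(N_1^{-1/2}+\Delta_0^2\big),$$
*where the expectation is under independent errors.*

*Proof.* See Appendix A.5. ∎

**Remark 5.1 (Role of Assumption 2.2).** For non-normal errors, Assumption 2.2 excludes purely additive common shocks. Some such restriction is necessary. Let $F=F_a*F_b$, with $F_a$ continuous and of mean zero. Suppose coverage is also required for errors $\zeta_0+\varepsilon_s$, where $\zeta_0\sim F_a$ and $\varepsilon_s\sim F_b$ are independent.

Draw further independent $\zeta_s\sim F_a$ and set $X_s=\zeta_0+\zeta_s+\varepsilon_s$. These data can be read as a constant effect $\zeta_0$ with independent errors, or as effects $\zeta_s$ with a common shock. The interval must contain both $\zeta_0$ and $N_1^{-1}\sum_s\zeta_s$ with probability at least $1-2\tau$. For $\tau<1/2$, it therefore cannot shrink uniformly over constant effects. Taking $F_b$ to be a point mass shows that $\nu>0$ is needed for every $F$.

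### 5.2 Summary

Table 1 reports the smallest maximal expected length that a valid interval can attain when weights are equal and the errors happen to be independent.

**Table 1: Optimal lengths**

| Actual effects | Normal $F$ | Non-normal $F$ |
|---|---|---|
| Constant | $2z\sigma_\nu$ | order $N_1^{-1/2}$ |
| Variance at most $\Delta_0^2\le1$ | $2z\sigma_\nu$ | order $N_1^{-1/2}+\Delta_0^2$ |
| Normal random effects | $2z\sigma_\nu$ | tends to zero |

## 6 Conclusion

Control units reveal the marginal distribution of the errors, and AF use it to compute worst-case critical values. The same information also provides a benchmark for the shape of the treated residuals. Under a Gaussian copula with an idiosyncratic component, this comparison reveals how much spatial correlation matters, even with two periods and unrestricted effects. Normal errors are the only exception among the distributions we consider. Explicit critical values, and the number of treated units at which the gains become material, remain to be determined.

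## Appendix A: Proof of results in the main text

Write $a_s=\alpha_s-\alpha$ and $\bar W=\sum_sw_sW_s$, so that $e_s=a_s+W_s-\bar W$. Constants denoted by $C$, and those implicit in $\asymp$, depend only on $(F,\nu)$. We use the fact that $|\int u\,d(P-Q)|\le \mathrm{Lip}(u)\,d(P,Q)$.

Let $H_j$ be the orthonormal Hermite polynomials, and let $u_j=\mathbb E[u(G_s)H_j(G_s)]$ for square-integrable $u$. Mehler's formula states that $\mathrm{Cov}(u(G_s),\tilde u(G_{s'}))=\sum_{j\ge1}u_j\tilde u_j\rho_{ss'}^j$. In particular,
$$|\mathrm{Cov}(u(G_s),\tilde u(G_{s'}))|\le|\rho_{ss'}|\,\mathrm{sd}(u)\,\mathrm{sd}(\tilde u).\tag{1}$$
Set
$$v_j=\sum_{s,s'}w_sw_{s'}\rho_{ss'}^j,\qquad r^2=v_1+v_2 .$$
All $v_j$ are nonnegative, and $v_j\le v_2$ for $j\ge2$. Hence
$$\min(u_1^2,u_2^2)\,r^2\le\mathbb V\Big(\sum_sw_su(G_s)\Big)=\sum_{j\ge1}u_j^2v_j\le r^2\,\mathbb V(u).\tag{2}$$
In particular, $\mathbb V(\bar W)\le r^2$. By Cauchy–Schwarz, $r^2\le2\sqrt{v_2}\le2$.

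### A.1 Proof of Theorem 4.1

If $F$ is normal, a bounded critical value and Proposition 4.1 would contradict Proposition 3.1 with $\omega=0$.

Let $F$ be non-normal. We claim that there is $\eta>0$ such that $\mathbb P(S<\eta r)\le\tau/2$ in every configuration. Take $\delta$ from Lemma B.3, applied at level $\tau/2$. There are three cases.

- If $\|w\|>\delta r$, then $S>\mu_F\delta r$ surely.
- If $\|w\|\le\delta r$ and $r\le\delta$, use Lemma B.3.
- If $r>\delta$, use Lemma B.4 with $\Omega=0$, together with $S\ge\mu_F(D+\|w\|)$ and $r\le\sqrt2$.

This proves the claim. By Chebyshev's inequality, $\mathbb P(|\bar W|>r\sqrt{2/\tau})\le\tau/2$. Thus $c(F,w,\tau)\le\sqrt{2/\tau}/\eta$. ∎

### A.2 Proof of Proposition 4.1

Let $a_s'=a_s\mathbf 1\{|a_s|\le1\}$. Then $\sum_sw_s|a_s-a_s'|\le\Delta^2$, and so $|\sum_sw_sa_s'|\le\Delta^2$. If $\tilde F$ puts mass $w_s$ on $W_s+a_s'$, then $d(\hat F_1,\tilde F)\le|\bar W|+\Delta^2$.

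Taylor's formula gives
$$\int|F(x-a)-F(x)+af(x)|\,dx\le\frac{a^2}2\int|f'|\le\frac{a^2}{2}\sqrt{\mathcal J}.$$
Hence $d(\mathbb E\tilde F,F)\le C\Delta^2$. By (1) and the moment condition, $\mathrm{sd}(\tilde F(x))\le C\sqrt{\bar\rho}\,(1+|x|)^{-3/2}$, so $\mathbb E\,d(\tilde F,\mathbb E\tilde F)\le C\sqrt{\bar\rho}$. Both $\mathbb E|\bar W|$ and $\|w\|$ are at most $\sqrt{\bar\rho}$. This proves the first claim.

With nonnegative correlations, $\bar\rho=v_1$. By (2), $\mathbb V(\hat\alpha)\ge g_1^2v_1$, and $g_1>0$ because $g$ is strictly increasing. ∎

### A.3 Proof of Theorem 4.2

Proposition 3.1 rules out the normal case, so let $F$ be non-normal. For $j\ge1$, put $\tau_j=\tau2^{-j-1}$. There is $\eta_j\in(0,1/j)$ such that, in every configuration,
$$\mathbb P\big(|\bar W|>1/j,\ D_j+\|w\|\le\eta_j\big)\le\tau_j .$$
Indeed, Chebyshev's inequality applies if $r^2\le\tau_j/j^2$, and Lemma B.4 with $\Omega=j$ applies otherwise.

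Center $I$ at $\hat\alpha$. Let its half-length be the minimum of $\sqrt{2/\tau}$ and all $1/j$ for which $D_j+\|w\|\le\eta_j$. Since $\mathbb V(\bar W)\le1$, a union bound shows that $I$ is valid.

Under random effects, the variables $X_s-\mu$ have distribution $F^*=F*N(0,\omega)$. By (1), their weighted empirical distribution $\tilde F$ satisfies
$$\mathbb E|\tilde F(x)-F^*(x)|\le\min\{\sqrt{\bar\rho},\ 2F^*(x)(1-F^*(x))\}.$$
Dominated convergence gives $\mathbb E\,d(\tilde F,F^*)\to0$. Centering at most doubles this distance, so $D_j\to0$ in probability for each $j\ge\omega$. Also $\|w\|\le\sqrt{\bar\rho}\to0$. The length is therefore bounded, tends to zero in probability, and does not depend on $\mu$. ∎

### A.4 Proof of Proposition 4.2

Assumption 2.1(ii) and the dominated convergence argument in A.3 give $|\bar W_0|+d(\hat F,F)=o_{\mathbb P}(1)$. The treated residuals do not depend on $\bar W_0$, so $|\hat S-S|\le2d(\hat F,F)$.

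(i) Given a mean-zero distribution $F^\dagger$, let $W_s^\dagger=(F^\dagger)^{-1}(\Phi(G_s))$, so that $\mathbb E|W_s^\dagger-W_s|=d(F^\dagger,F)$. The corresponding statistics satisfy
$$\mathbb E|\bar W^\dagger-\bar W|\le d(F^\dagger,F),\qquad \mathbb E|S^\dagger-S|\le4d(F^\dagger,F).$$
Since $S\ge\mu_F\|w\|$ and $\mathbb E|\bar W|\le1$, the difference $|\bar W^\dagger|/S^\dagger-|\bar W|/S$ tends to zero in probability as $d(F^\dagger,F)\to0$, uniformly over $R$ and $(\alpha_s)$. For $\tau'<\tau<\tau''$, it follows that
$$c(F,w,\tau'')\le\liminf c(F^\dagger,w,\tau)\le\limsup c(F^\dagger,w,\tau)\le c(F,w,\tau').$$
The last inequality bounds $\hat c$. The first, together with $\epsilon>0$, gives limiting coverage at least $1-\tau''$. Let $\tau''\downarrow\tau$.

(ii) We have $\hat S\ge\mu_{\hat F}\|w\|$ and $\mu_{\hat F}\to\mu_F$ in probability. So $S/\hat S$ and $\bar W_0/\hat S$ are $O_{\mathbb P}(1)$. By Theorem 4.1, so is $\bar W/S$. ∎

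### A.5 Proof of Proposition 5.1

Write $n=N_1$ and $p=(1-2\tau)/3$.

First compare constant effects $0$ and $b$ under independent errors. Since $\|\sqrt{f(\cdot-b)}-\sqrt f\|_2\le|b|\sqrt{\mathcal J}/2$, the two laws of the data are within total variation $|b|\sqrt{n\mathcal J}/2$. Take $b=2p/\sqrt{n\mathcal J}$. Under zero effects, $I$ contains both $0$ and $b$ with probability at least $2p$. This gives the term $n^{-1/2}$.

Next let $m=\lfloor pn\Delta_0^2\rfloor$. If $m=0$, the first bound suffices. Otherwise, let $\xi_1,\dots,\xi_n$ be iid with law $F$. Independently, let $\zeta_s=g(\sqrt{1-\nu}\,U+\sqrt\nu\,\varepsilon_s)$ for $s\le m$, where $U$ and the $\varepsilon_s$ are independent standard normals. Put $\zeta_s=0$ for $s>m$, and $X_s=\xi_s+\zeta_s$. These data have two readings.

- Given $\zeta$, they come from effects $\zeta$ and independent errors.
- Given $\xi_1,\dots,\xi_m$, they come from effects $\xi_s\mathbf 1\{s\le m\}$ and errors $(\zeta_1,\dots,\zeta_m,\xi_{m+1},\dots,\xi_n)$, which satisfy Assumption 2.2.

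With probability at least $3p$, $I$ contains both average effects. They differ by $mQ_m/n$, where $Q_m=m^{-1}\sum_{s\le m}(\zeta_s-\xi_s)$. Each $Q_m$ is atomless, and $Q_m$ converges in law to $\mathbb E[\zeta_1\mid U]$, a strictly increasing function of $U$. So there is $q>0$ with $\mathbb P(|Q_m|\le q)\le p$ for all $m$.

By Markov's inequality, $n^{-1}\sum_s\zeta_s^2>\Delta_0^2$ has probability at most $p$. Therefore, with probability at least $p$, the effects $\zeta$ have $\Delta\le\Delta_0$ and $|I|\ge qm/n$. By the first reading, the supremum is at least $pqm/n\ge p^2q\Delta_0^2/2$. ∎

## Appendix B: Lemmata

For independent standard normal vectors $Y,Y'$, let $P_\kappa h(y)=\mathbb E\,h(\kappa y+\sqrt{1-\kappa^2}\,Y')$. This operator multiplies the degree-$j$ Hermite component of $h$ by $\kappa^j$. Norms are taken under the Gaussian measure.

**Lemma B.1 (Small balls).** *For all $\kappa,\tau\in(0,1)$ and $K\ge1$, there is $\eta>0$ such that, in any dimension, $0<\|h\|_2\le K\|P_\kappa h\|_2<\infty$ implies*
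$$\mathbb P\big(|P_\kappa h(Y)|\le\eta\|P_\kappa h\|_2\big)\le\tau .$$

*Proof.* Let $u=P_\kappa h$ and normalize $\|u\|_2=1$. Nelson's (1973) inequality states that $\|u\|_q\le\|h\|_2$ for $q=1+\kappa^{-2}>2$. Hölder's inequality then gives $1\le1/4+K^2\,\mathbb P(|u|\ge1/2)^{1-2/q}$. So $\mathbb P(|u|\ge1/2)\ge p$ for some $p=p(K,\kappa)>0$.

Let $h_{[j]}$ be the degree-$j$ Hermite component of $h$. The function $Z_j(x)=h_{[j]}(Y\cos x+Y'\sin x)$ is a trigonometric polynomial of degree at most $j$. Its root mean square $M_j$ over $[0,2\pi]$ has $\mathbb EM_j\le K$. On the strip $|\mathrm{Im}\,x|<\frac12\log(1/\kappa)$, Cauchy–Schwarz gives $|Z_j|\le\kappa^{-j/2}\sqrt{2j+1}\,M_j$. Thus $Z=\sum_j\kappa^jZ_j$ is almost surely holomorphic on the strip. It is bounded there by a random variable $M$ with $\mathbb EM\le K'=K'(K,\kappa)$.

By rotation invariance, $Z$ is stationary on the real line. Also, $Z(0)$ and $Z(\pi/2)$ are independent copies of $u(Y)$. Let $L$ be the fraction of $[0,2\pi]$ on which $|Z|\le\eta$, and let $\epsilon=\tau p/3$. Stationarity gives
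$$\mathbb P(|Z(0)|\le\eta,\ L\le\epsilon)=\mathbb E[L\,\mathbf 1\{L\le\epsilon\}]\le\epsilon .$$
If $\mathbb P(|u|\le\eta)>\tau$, the event $\{|Z(0)|\le\eta,\ |Z(\pi/2)|\ge1/2\}$ has probability above $3\epsilon$. Some realization then satisfies
$$L>\epsilon,\qquad |Z(\pi/2)|\ge1/2,\qquad M\le K'/\epsilon .$$

If the lemma failed, such functions would exist along a sequence $\eta\to0$. By Montel's theorem, a subsequence would converge locally uniformly on the strip. The holomorphic limit would vanish on a real set of measure at least $2\pi\epsilon$, but not at $\pi/2$. This is impossible. ∎

In the remaining lemmas, Assumptions 2.1(i) and 2.2 hold and $F$ is not normal.

**Lemma B.2 (A test function).** *There is $\chi\in C^2(\mathbb R)$, with $\chi'$ and $\chi''$ bounded and $\chi''>0$, such that $\mathbb E\chi(W_s)=\mathbb E\chi'(W_s)=0$ and the Hermite coefficients $(\chi\circ g)_1$ and $(\chi\circ g)_2$ are nonzero.*

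*Proof.* Let $T=\Phi^{-1}\circ F$ and $K_j(x)=\mathbb E[H_j(G_s)\mathbf 1\{W_s>x\}]$. Then $K_1=\Phi'(T)$ and $K_2=T\Phi'(T)/\sqrt2$, with value zero where $T$ is infinite. Both are continuous and integrable.

Given $\chi_0$ with bounded derivative, put $\chi(x)=\chi_0(x)-\mathbb E\chi_0(W_s)-x\,\mathbb E\chi_0'(W_s)$. This satisfies both mean conditions. By Fubini's theorem,
$$(\chi\circ g)_j=\int\chi_0'\,d\pi_j,\qquad \pi_j=K_j\,dx-\Big(\int K_j\Big)dF .$$
We have $\pi_2\ne0$, because $K_2$ takes both signs. If $\pi_1=0$, then $F'$ is proportional to $\Phi'(T)$. In that case $T$ is affine on $\{0<F<1\}$, so $F$ is normal. Hence $\pi_1\neq0$.

A vector space is not the union of two proper subspaces, so some $\psi\in C_c^\infty$ has nonzero integral against both $\pi_1$ and $\pi_2$. Take $\chi_0'=\arctan+\epsilon\psi$. For small $\epsilon$ we have $\chi_0''>0$, and at most two values of $\epsilon$ make a coefficient vanish. ∎

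**Lemma B.3 (Weak correlation).** *For each $\tau\in(0,1)$ there are $\delta,\eta\in(0,1)$ such that $\mathbb P(D<\eta r)\le\tau$ in every configuration with $r\le\delta$ and $\|w\|\le\delta r$.*

*Proof.* Take $\chi$ from Lemma B.2, and define
$$A=\sum_sw_s\chi(W_s+a_s),\qquad b=\sum_sw_s\min(a_s^2,|a_s|),\qquad q_s=\min(|a_s|,1).$$
Note that $\sum_sw_sq_s^2\le b$.

*Step 1: $\|A\|_2\asymp r+b$ for every correlation matrix, including singular ones.* The function $a\mapsto\mathbb E\chi(W_s+a)$ and its derivative vanish at zero. It has a bounded first derivative and a positive, continuous second derivative. Hence $\mathbb EA\asymp b$.

By (2), $A_0=\sum_sw_s\chi(W_s)$ has standard deviation $\asymp r$. The variable $\chi(W_s+a_s)-\chi(W_s)$ is bounded by $C|a_s|$ and is a $C$-Lipschitz function of $W_s$. Its standard deviation is therefore at most $Cq_s$. By (1) and Cauchy–Schwarz,
$$\mathbb V(A-A_0)\le C\sum_{s,s'}w_sw_{s'}|\rho_{ss'}|q_sq_{s'}\le C\sqrt{v_2}\,b\le Crb .$$
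This gives the upper bound. For the lower bound, use $\|A\|_2\ge\mathrm{sd}(A_0)-C\sqrt{rb}$ when $b/r$ is below a small constant, and $\|A\|_2\ge\mathbb EA$ otherwise.

*Step 2: smoothing.* Let $\kappa=\sqrt{1-\nu}$ and $R^*=(R-\nu I)/\kappa^2$, which is a correlation matrix. Write $G=\kappa G^*+\sqrt\nu\,\varepsilon$, where $G^*=(R^*)^{1/2}Y$ and $Y,\varepsilon$ are independent standard normal vectors. Set
$$h(Y)=\sum_sw_s\chi\big(g(G_s^*)+a_s\big).$$
Term by term, $\mathbb E[A\mid Y]=P_\kappa h(Y)$. The value of $r$ for $R^*$ is at most $r/\kappa^2$, so Step 1 gives $\|h\|_2\le C(r+b)$.

The terms of $A$ are independent given $Y$, so $\|A-P_\kappa h(Y)\|_2\le C\|w\|\le C\delta r$. For all sufficiently small $\delta$, it follows that $\|P_\kappa h\|_2\asymp r+b$. Lemma B.1 then gives $\eta_1>0$, independent of $\delta$, with
$$\mathbb P\big(|P_\kappa h(Y)|\le2\eta_1(r+b)\big)\le\tau/2 .$$

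*Step 3: passing to residuals.* Let $\tilde A=\sum_sw_s\chi(e_s)$. By Taylor's formula,
$$|\tilde A-A|\le|\bar W|\Big(\Big|\sum_sw_s\chi'(W_s)\Big|+C\sum_sw_sq_s\Big)+C\bar W^2 .$$
Since $\mathbb E\chi'(W_s)=0$, (2) gives $\mathbb E|\tilde A-A|\le Cr(r+\sqrt b)\le C\sqrt\delta\,(r+b)$.

For small $\delta$, Markov's inequality now gives $|\tilde A-P_\kappa h(Y)|\le\eta_1(r+b)$ with probability at least $1-\tau/2$. Thus $|\tilde A|\ge\eta_1r$ with probability at least $1-\tau$. Finally, $|\tilde A|\le\|\chi'\|_\infty D$, because $\mathbb E\chi(W_s)=0$. ∎

**Lemma B.4 (Strong correlation).** *For all $\delta,\tau\in(0,1)$ and $\Omega\ge0$, there is $\eta>0$ such that $\mathbb P(D_\Omega+\|w\|\le\eta)\le\tau$ in every configuration with $r\ge\delta$.*

*Proof.* Otherwise there is a sequence of configurations with $r\ge\delta$, and numbers $\eta\to0$, such that $\mathcal E=\{D_\Omega+\|w\|\le\eta\}$ has probability above $\tau$. In particular, $\|w\|\to0$. We omit the index and pass to subsequences freely.

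On $\mathcal E$ we have $\sum_sw_s|e_s|\le\sqrt{1+\Omega}+\eta$. By Markov's inequality, $\mathcal E$ intersects $\{\sum_sw_s|W_s|\le1/\tau\}$. Hence $\sum_sw_s|a_s|$ is bounded along the sequence.

*Step 1: isolating a factor.* Let $\Sigma=R-\nu I$. Let $\ell_1\ge\ell_2\ge\dots\ge0$ be the eigenvalues of the matrix $(\sqrt{w_sw_{s'}}\,\Sigma_{ss'})$, with orthonormal eigenvectors $o^1,o^2,\dots$. The eigenvalues sum to $1-\nu$, so
$$\ell_1\ge\sum_k\ell_k^2\ge v_2-\|w\|^2\ge\delta^4/4-o(1).$$
We may assume that $\ell_1$ and $\ell_2$ converge. Define loadings $\lambda_s^k=o_s^k\sqrt{\ell_k/w_s}$. Then $\Sigma-\lambda^k(\lambda^k)^\top$ is positive semidefinite, and
$$(\lambda_s^k)^2\le1-\nu,\qquad\sum_sw_s(\lambda_s^k)^2=\ell_k,\qquad\sum_sw_s\lambda_s^1\lambda_s^2=0.\tag{3}$$

Fix $k\in\{1,2\}$ with $\lim\ell_k>0$, and write
$$G_s=\lambda_s^kU+y_s+\sqrt\nu\,\varepsilon_s .$$
Here $U$ and the $\varepsilon_s$ are standard normal, $y\sim N(0,\Sigma-\lambda^k(\lambda^k)^\top)$, and all are independent. With probability at least $\tau/4$, the vector $y$ satisfies
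$$\mathbb P(\mathcal E\mid y)\ge\tau/2,\qquad \sum_sw_sy_s^2\le4/\tau .$$
Fix such a realization in each configuration.

If $k=1$ and $\ell_2\to0$, the Gaussian Poincaré inequality gives $\mathbb V(\sum_sw_se^{ity_s})\le t^2\ell_2$. In that case we choose the realizations so that, in addition,
$$\int\Big|\sum_sw_s\big(e^{ity_s}-e^{-t^2(1-\nu-(\lambda_s^1)^2)/2}\big)\Big|^2e^{-|t|}dt\to0.\tag{4}$$

*Step 2: a limit model.* The weighted empirical laws of $(a_s,\lambda_s^k,y_s)$ are tight. Along a subsequence they converge to the law of some $(a,\lambda,y)$, with $\lambda^2\le1-\nu$ and $\mathbb E\lambda^2>0$. With an independent standard normal $\varepsilon$, define
$$V_u=a+g(\lambda u+y+\sqrt\nu\,\varepsilon),\qquad\Psi_t(u)=\mathbb Ee^{itV_u}=\mathbb E\big[e^{ita}B_t(\lambda u+y)\big],$$
where
$$B_t(x)=(2\pi\nu)^{-1/2}\int e^{itg(x')}e^{-(x'-x)^2/2\nu}dx' .$$
The function $B_t$ is entire, with $|B_t(x)|\le e^{(\mathrm{Im}\,x)^2/2\nu}$. So $\Psi_t(u)$ is entire in $u$, jointly continuous in $(t,u)$, and bounded by $e^{|u|^2/2\nu}$.

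By the reverse Fatou lemma, the set $E$ of real $u$ with $\limsup\mathbb P(\mathcal E\mid y,U=u)>0$ has positive measure. Fix $u\in E$. Given the chosen $(y_s)$ and $U=u$, the variable $\hat\phi(t)=\sum_sw_se^{it(a_s+W_s)}$ has mean tending to $\Psi_t(u)$ and variance at most $\|w\|^2$. Along a subsequence, we can therefore select outcomes in $\mathcal E$ for which $\int|\hat\phi(t)-\Psi_t(u)|^2e^{-|t|}dt\to0$.

Let $\phi$ be the characteristic function of $F$. Centering does not change $|\hat\phi|$. So, on $\mathcal E$, there is $\omega\in[0,\Omega]$ such that $|\hat\phi(t)|$ is within $|t|\eta$ of $|\phi(t)|e^{-t^2\omega/2}$ for all $t$. Taking a limit point $\omega(u)$ of these values, we obtain
$$\Psi_t(u)\Psi_{-t}(u)=|\phi(t)|^2e^{-t^2\omega(u)}\qquad(t\in\mathbb R,\ u\in E).\tag{5}$$

*Step 3: the mean and variance of $V_u$ are polynomials.* Choose $t_0>0$ such that $\phi\ne0$ on $[-t_0,t_0]$. For such $t$, let $\Lambda_t=\Psi_t\Psi_{-t}/|\phi(t)|^2$. By (5), for every integer $j\geq 1$, we have $\Lambda_t=(\Lambda_{t/j})^{j^2}$ on $E$, and hence on $\mathbb C$. A zero of $\Lambda_t$ would have infinite order, so $\Psi_t$ has no zeros.

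Let $p_t(u)$ be the continuous logarithm of $\Psi_t(u)$ on $[-t_0,t_0]\times\mathbb C$ with $p_0=0$. Each $p_t$ is entire and has real part at most $|u|^2/2\nu$. By the Borel–Carathéodory inequality, it is a polynomial of degree at most two.

Taking $t=t_0$ in (5) shows that $\omega(u)$ agrees on $E$ with a real polynomial of degree at most two. With $\omega$ denoting this polynomial, (5) extends to all $u$ by analyticity.

For real $u$, the left side of (5) is the characteristic function of $V_u-V_u'$, where $V_u'$ is an independent copy. The right side is twice differentiable in $t$. Hence $V_u$ has finite variance, equal to $1+\omega(u)$. Its mean $m(u)=\lim_{t\to0}\mathrm{Im}\,p_t(u)/t$ is a pointwise limit of polynomials of degree at most two, so it is also such a polynomial.

*Step 4: $\lambda$ is constant.* Changing the signs of $\lambda$ and $u$ if necessary, assume $\mathbb P(\lambda>l)>0$ for some $l>0$.

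As $u\to\pm\infty$, $V_u/u^2$ converges in probability to the quadratic coefficient of $m$. Since $g$ is monotone, $V_0$ lies between $V_u$ and $V_{-u}$. That coefficient is therefore zero, and $m(u)=m(0)+\beta u$.

It follows that $V_u/u$ is tight as $|u|\to\infty$. On $\{\lambda>l\}$, we eventually have $V_u-a\ge g(lu)$ as $u\to\infty$, and $V_u-a\le g(lu)$ as $u\to-\infty$. Hence $|g(x)|\le K(1+|x|)$ for some $K$, and $\limsup|V_u/u|\le K$ almost surely.

If $\omega$ had a positive quadratic coefficient, (5) would give $(V_u-V_u')/u$ a nondegenerate normal limit, contradicting this bound. Since $1+\omega(u)\ge0$ for all $u$, the polynomial $\omega$ must be constant. Thus $V_u-\beta u$ is tight.

On $\{\lambda>l\}$, $V_u$ is increasing in $u$. It is also unbounded there, because $F$ has unbounded support. This forces $\beta>0$. Then $V_u\to\infty$ in probability as $u\to\infty$, so $\lambda>0$ almost surely.

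Suppose $\lambda$ is not constant. Choose $0<l_1<l_2$ with $\mathbb P(\lambda<l_1)>0$ and $\mathbb P(\lambda>l_2)>0$. Since $V_u/u\to\beta$ in probability, monotonicity of $g$ gives
$$\frac\beta{l_1}\le\liminf_{x\to\infty}\frac{g(x)}x\le\limsup_{x\to\infty}\frac{g(x)}x\le\frac\beta{l_2},$$
which is impossible. So $\lambda$ is a nonzero constant, and $\sum_sw_s(\lambda_s^k-\lambda)^2\to0$.

*Step 5: conclusion.* If $\lim\ell_2>0$, apply Steps 1–4 with $k=1$ and then, along a further subsequence, with $k=2$. Both loading vectors approach nonzero constants, which contradicts their orthogonality in (3).

If $\ell_2\to0$, take $k=1$. By (4), $y\sim N(0,1-\nu-\lambda^2)$, so
$$\beta u=m(u)-m(0)=P_\lambda g(u)-P_\lambda g(0).$$
Thus $P_\lambda g=\sum_j\lambda^jg_jH_j$ is affine. Since $\lambda\neq0$, we get $g_j=0$ for all $j\ge2$. Then $F$ is normal, a contradiction. ∎
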